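# The Speed of the Information Money Pump

Claude

*Autonomous unpublished manuscript*

**Abstract** An information seller deals repeatedly with a buyer who takes part in a finite game with an unknown state of the world. In every round, the seller sends some signals for free and then sells some more, at a price equal to the buyer's ex ante gain in equilibrium payoff. Signals may be private and correlated, and may go to any of the players. The players have a common prior with full support, and the seller picks the equilibrium when there are several.

The paper finds the order of growth of the maximal $n$-round revenue in every such game, with any number of players. There are only three possibilities. If some information structure gives the buyer more than one equilibrium payoff, the revenue grows linearly. If the payoff is always unique and is a sum of terms that each depend on one player's posterior about the state, the revenue is bounded. In every other game it is of order $n/\log n$, and a single infinite sequence of signals attains that order.

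In particular, in a finite two-player zero-sum game, free information is either useless to the seller or raises the revenue from a constant to order $n/\log n$.

# 1 Introduction

A seller of information may be able to create demand by first giving some information away. Milchtaich (2026) determines what can be earned from one free signal followed by one paid signal, when the buyer's utility is a function of a posterior that all concerned share. He shows that the free signal is useless if the buyer faces a decision problem and may be useful if the buyer plays a game. He also gives an example in which repeating the cycle is a money pump with unbounded revenue. It works by moving a judge's posterior back and forth across the threshold for conviction, where the buyer's utility jumps.

Which games can be pumped, and how fast? One might expect that a pump needs a jump. One might at least expect it to be slow without one, as the expected total movement of a posterior in $n$ rounds is $O(\sqrt n)$. Both expectations fail once the players can be informed privately.

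**Example 1** *Forgery game.* The state $w$ is $1$ or $-1$, with equal probabilities. A forger chooses an imitation $y\in\{1,-1\}$, and an inspector simultaneously chooses a test $x\in\{1,-1\}$. The forger then pays the inspector

$$xw-xy.$$

The inspector is the buyer. Public signals are worthless to him, because the forger can hold him to $0$ by drawing $y$ from the common posterior. Privately learning the state is worth $1$.

The seller can do much better than selling the state. In each round she gives the forger one bit for free and sells one bit to the inspector. The bits can be correlated so that every free bit returns the value of the game to $0$, and the $k$th paid bit raises it to at least $1/(10\ln(k+1))$. The revenue from $n$ rounds is then at least $n/(10\ln(n+1))$. Up to a constant factor, no scheme earns more.

The main result is that the rate in this example is the only one between bounded and linear. Consider any finite game in which the buyer's equilibrium payoff is unique under every information structure. No pump in that game is faster than order $n/\ln n$. Some pump is that fast, unless the payoff separates into terms that each depend on one player's posterior.

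Section 2 sets out the model, and Section 3 discusses earlier work. Section 4 constructs the signals for Example 1.

Section 5 reduces the problem to games in which every action can be made strictly optimal. Section 6 shows that, in these games, uniqueness of the buyer's payoff has strong consequences. Every marginal choice of a player that affects the buyer is made either for him or against him, and only choices on opposite sides can interact. Where they do, the seller can set up a copy of the forgery game.

Section 7 derives the upper bound from the same structure. Section 8 states and proves the classification, and gives an explicit bound for zero-sum games. Section 9 considers variations of the model.

# 2 Model

The *state of the world* $\omega$ is drawn from a finite set $\Omega$ according to a common prior $\mu_0$ with full support. There are finitely many players. Player $i$ has a finite set of actions $A_i$ and a payoff function $g_i:\Omega\times A\to\mathbb R$, where $A=\prod_iA_i$. Player 1 is the *information buyer* (IB), and his payoff function is also denoted $u$. He may have only one action, so the model covers a buyer with an arbitrary stake in a game played by others. The *information seller* (IS) is not a player.

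An *information structure* $I=(S_i)_i$ consists of a signal for each player. The signals are finite-valued random variables with an arbitrary joint distribution given $\omega$. Player $i$'s *posterior* $\mu_i$ is the conditional distribution of $\omega$ given $S_i$. *Equilibrium* means Bayesian Nash equilibrium, with randomization allowed.

The game is *determinate* if, for every $I$, all equilibria give the IB the same expected payoff $V(I)$. Two-player zero-sum games are determinate. A determinate game is *separable* if there are functions $\phi_i:\Delta(\Omega)\to\mathbb R$ such that

$$V(I)=\sum_i\mathbb E[\phi_i(\mu_i)]\quad\text{for all }I. \tag{1}$$

A *campaign* is a sequence of information structures $I^1,I^2,\ldots$ on one probability space, together with an equilibrium for each. Information accumulates: $S_i^t$ is a function of $S_i^{t+1}$. Let $V^t$ be the IB's expected payoff in the equilibrium of stage $t$. In round $k$, the IS provides $I^{2k-1}$ for free and then sells the move to $I^{2k}$ at the price

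$$p_k=V^{2k}-V^{2k-1}.$$

The *maximal revenue* $R_n$ is the supremum of $p_1+\cdots+p_n$ over all campaigns. A round can always be left idle, so $R_n$ is nondecreasing and nothing is gained by negative prices.

The price is an ex ante one, and it treats the current round as the last. This describes a myopic buyer. It also describes a succession of rational buyers, each of whom plays the game once with a new cohort of players. In that reading the state is fixed, purchases are public, and past actions and payoffs are unobserved. Every player reads the signals sent to his predecessors after the current purchase is decided.

Below, $C$ denotes a constant that depends only on the game. Its value may change from line to line. Norms are Euclidean unless indicated otherwise.

# 3 Related literature

The free–paid cycle and the idea of repeating it come from Milchtaich (2026, Sections 6 and 11.2). With public signals and an equilibrium that depends only on the posterior, $p_k$ is the expectation of the price in his model. His Section 11.3 examines an insurance example in which the buyer's information is not shared. The present model allows all patterns of sharing.

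The $\sqrt n$ bound on the movement of posteriors is basic to repeated games with incomplete information (Aumann and Maschler 1995). It does not control beliefs about the other players' actions, because those actions change from stage to stage.

The closest work on growing private information is Gensbittel et al. (2022). They construct an increasing sequence of information structures, any two of which are separated by a fixed amount by the value of some zero-sum game with payoffs in $[-1,1]$. The game depends on the pair. For a fixed finite zero-sum game, the value is continuous in the distribution of belief hierarchies (Mertens et al. 2015), but continuity gives no rate. Here the game is fixed, it need not be zero-sum, and the order of the total variation is found.

Lipnowski et al. (2024) note that a sender's payoff in Bayesian persuasion is unique if she is always indifferent among the receiver's best responses. Condition (P) below is a counterpart of that property. Condition (O) is what has to be added when there are several players.

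Two tools are borrowed. Lemma 1 is Myerson's (1997) dual reduction, applied to the obedience constraints of Bergemann and Morris (2016). The logarithm comes from a known fact: representing the order of $n$ items by inner products of unit vectors allows a margin of order $1/\log n$ and no more (Kwapień and Pełczyński 1970, Forster et al. 2003). The dyadic sums in Section 4 and the weights $1/(k-j)$ in Section 7 are the standard devices for proving that fact. What is added here is that equilibrium payoffs in every nonseparable determinate game obey this limit and attain it.

# 4 An endless sale

Let $W(S,T)$ be the value of the forgery game when the inspector observes $S$ and the forger observes $T$.

**Proposition 1** There are random signs $s_1,s_2,\ldots$ and $t_1,t_2,\ldots$, jointly distributed with $w$, such that for every $k\ge1$

$$W\big((s_1,\ldots,s_{k-1}),(t_1,\ldots,t_k)\big)=0,$$

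$$W\big((s_1,\ldots,s_k),(t_1,\ldots,t_k)\big)\ge\frac1{10\ln(k+1)}.$$

*Proof.* Divide the positive integers into consecutive blocks, where block $h=1,2,\ldots$ has $2^{L_h}$ members and $L_h=2^h$. Label the members of block $h$, in lexicographic order, by the binary strings of length $L_h$. Take independent standard normal variables $G_h$ and $G_{h,z}$, where $z$ ranges over the binary strings of length less than $L_h$. For $k$ in block $h$, put

$$X_k=G_h+\frac1{\sqrt{L_h}}\sum_{z:\ z0\text{ is a prefix of }k}G_{h,z},$$

$$Y_k=\sum_{h'<h}\frac{G_{h'}}{L_{h'}}+\frac1{\sqrt{L_h}}\sum_{z:\ z1\text{ is a prefix of }k}G_{h,z}.$$

Put also $Y_\infty=\sum_hG_h/L_h$. All these variables have variance at most $2$. Add independent centered normal noise to each, so that every variance equals $2$.

For $k$ and $j$ in the same block, there is a string $z$ such that $z0$ is a prefix of $k$ and $z1$ is a prefix of $j$ if and only if $k<j$, and then it is unique. Hence, for $k$ in block $h$ and $1\le j\le\infty$,

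$$\operatorname{Cov}(X_k,Y_j)=\begin{cases}1/L_h&\text{if }j>k\\0&\text{if }j\le k.\end{cases} \tag{2}$$

Let $s_k$, $t_k$ and $w$ be the signs of $X_k$, $Y_k$ and $Y_\infty$.

By (2), the Gaussian vectors $(Y_k,X_1,\ldots,X_{k-1})$ and $(Y_\infty,X_1,\ldots,X_{k-1})$ have the same distribution. Thus, if the forger plays $y=t_k$, every test based on $s_1,\ldots,s_{k-1}$ earns $0$. The inspector can guarantee $0$ by tossing a coin. This proves the first assertion.

By (2) again, $s_k$ is independent of $(t_1,\ldots,t_k)$. The test $x=s_k$ therefore earns $\mathbb E[s_kw]$ against every imitation based on these signals. Sheppard's formula for the signs of jointly normal variables gives

$$\mathbb E[s_kw]=\frac2\pi\arcsin\frac1{2L_h}\ge\frac1{\pi L_h}.$$

Finally, $L_h\le2\log_2(k+1)$. This is clear for $h=1$, and for $h>1$ it follows from $k>2^{L_{h-1}}$. As $2\pi/\ln2<10$, the second assertion follows. ■

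# 5 Elementary games

Call a game *elementary* if there is some $\nu\in\Delta(\Omega\times A)$ such that, for every player $i$ and all distinct $a_i,b\in A_i$,

$$\sum_{\omega,a_{-i}}\nu(\omega,a_i,a_{-i})\big(g_i(\omega,a_i,a_{-i})-g_i(\omega,b,a_{-i})\big)>0. \tag{3}$$

That is, instructions drawn from $\nu$ use all actions, and obeying them is strictly optimal.

**Lemma 1** For every game there is an elementary game, whose actions are mixed actions of the original one, with the following property. Under every information structure, each of its equilibria is an equilibrium of the original game.

*Proof.* Suppose the game is not elementary. By the minimax theorem, there are nonnegative weights $\alpha_i(b\mid a_i)$, for $b\ne a_i$, whose total is $1$ and which satisfy

$$\sum_i\sum_{b\neq a_i}\alpha_i(b\mid a_i)\big(g_i(\omega,b,a_{-i})-g_i(\omega,a)\big)\ge0\quad\text{for all }(\omega,a). \tag{4}$$

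Make each $\alpha_i$ a Markov kernel on $A_i$ by putting the missing mass on the diagonal. Let $A_i'$ be the set of stationary distributions of its recurrent classes. Some $\alpha_i$ is not the identity, so $\sum_i|A_i'|<\sum_i|A_i|$.

Fix $i$, $\omega$ and $a_i$, and average (4) over independent stationary distributions of the other players' actions. Their terms vanish. Thus, against such opponents, applying $\alpha_i$ to an action does not lower $i$'s payoff in any state. The same then holds for the powers of $\alpha_i$ and for their Cesàro limit, which sends each action to a mixture of elements of $A_i'$. Hence, under any information structure, an equilibrium of the game with action sets $A_i'$ admits no profitable deviation in the original game. Repeat the reduction until the game is elementary. ■

If the original game is determinate, then so is the elementary one, and the two have the same function $V$. From here to the end of Section 7, the game is elementary.

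Identify the actions of player $i$ with the unit vectors in $\mathbb R^{A_i}$, and extend payoffs multilinearly. A *conjecture* of player $i$ is a nonzero, nonnegative vector $r\in\mathbb R^{\Omega\times A_{-i}}$, not necessarily normalized. It is *positive* if all its entries are. Its marginal on $\Omega$ is denoted $\bar r$. For $\xi\in\mathbb R^{A_i}$, write

$$g_i(r,\xi)=\sum_{\omega,a_{-i}}r(\omega,a_{-i})\,g_i(\omega,\xi,a_{-i}),$$

and define $u(r,\xi)$ in the same way. Both expressions are bilinear and make sense for signed $r$ too.

An *edge* of player $i$ is a vector $e=a'-a$, where $a$ and $a'$ are two distinct actions that are exactly the best responses to some positive conjecture. It represents a marginal choice.

By (3), each action is the unique best response to an open set of positive conjectures. No three of the vectors $g_i(\cdot,a)$ can therefore lie on a line, and so the conjectures at which three given actions tie lie in a subspace of codimension two. A generic segment between positive conjectures avoids these subspaces. Along it, the best response changes by edges, and no action is visited twice. In particular, *the edges of player $i$ span the space of all vectors in $\mathbb R^{A_i}$ with sum zero*.

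For $i\ne j$, say that $e\in\mathbb R^{A_i}$ and $f\in\mathbb R^{A_j}$ *interact* if $u(\omega,e,f,a_{-ij})\ne0$ for some $\omega$ and $a_{-ij}$. For edges, this means that the effect of one choice on the IB depends on the other choice. The following two conditions are central.

**(P)** *Proportionality.* For every edge $e$ of every player $i$, there is a number $\lambda_e$ such that $u(r,e)=\lambda_eg_i(r,e)$ for all $r$.

**(O)** *Opposition.* If edges $e$ and $f$ of different players interact, then $\lambda_e\lambda_f<0$.

# 6 Hidden forgery

Strict incentives let the IS stage any situation she likes, provided that she does so with small probability. A *scenario* is a joint distribution of the state and of finite-valued messages to the players. Each message is either an *instruction*, which names an action, or a *report*. In an equilibrium of the scenario, instructed players are compelled to obey and players with reports choose best responses.

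**Lemma 2** There is some $\tau>0$ such that each scenario defines an information structure with the following property. Every equilibrium of the scenario, with payoff $z$ to the IB, extends to an equilibrium with payoff $v+\tau z$. The number $v$ depends only on the distribution of the state in the scenario.

*Proof.* Let $\tau'=\frac12\min_\omega\mu_0(\omega)$ and $\tau<\tau'$. With probability $\tau$, run the scenario. With probability $\tau'$, draw the state and instructions for all players from $\nu$. An instructed player is not told which of the two happened. With the remaining probability, send everyone the same special message, and draw the state so that its overall distribution is $\mu_0$. Fix any equilibrium for this last event.

By (3), if $\tau$ is small enough relative to $\tau'$, obeying instructions is strictly optimal when the other instructed players obey, whatever happens in the scenario. A player with a report knows that the scenario is being run, and has the same incentives as in it. ■

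**Proposition 2** A determinate elementary game satisfies (P) and (O). Suppose in addition that an edge $e$ of player $i$ interacts with an edge $f$ of player $j$, and that $\lambda_e>0$. Then there are constants $v$ and $\beta>0$ such that every pair of signals $S,T$ in the forgery game defines an information structure $I(S,T)$ with

$$V(I(S,T))=v+\beta\,W(S,T). \tag{5}$$

Only player $i$'s signal depends on the choice of $S$, only player $j$'s depends on the choice of $T$, and refining $S$ or $T$ refines that signal.

*Proof.* Let $r$ be a normalized conjecture of player $i$. Consider the scenario in which $i$ gets a blank report, and the state and the others' instructions are drawn from $r$. Every best response to $r$ gives an equilibrium. By Lemma 2 and determinacy,

$$u(r,a)\text{ is the same for all best responses }a\text{ to }r. \tag{6}$$

For an edge $e$, the linear function $u(\cdot,e)$ therefore vanishes on a relatively open subset of the hyperplane $g_i(\cdot,e)=0$. This proves (P).

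Now let $e=a^+-a^-$ and $f=b^+-b^-$ be interacting edges of players $i$ and $j$, with no assumption on signs. By (P), $\lambda_e$ and $\lambda_f$ are nonzero. After exchanging $b^+$ and $b^-$ if necessary, there are $\omega^*$ and $a^*_{-ij}$ such that

$$u(\omega^*,a^x,b^y,a^*_{-ij})=c_0+c_1x+c_2y-\gamma xy,\qquad x,y\in\{1,-1\},$$

with $\gamma>0$. Let $q$ be a positive normalized conjecture of $i$ whose best responses are exactly $a^+$ and $a^-$. The function $u(\cdot,e)$ vanishes at $q$ but not identically, so there is a vector $d$ with sum zero and $u(d,e)=2$. Choose $q'$ and $d'$ similarly for player $j$ and the edge $f$.

Fix a small $\theta>0$ and consider the following scenario. Draw $(w,S,T)$ as in the forgery game; here $w$ is only an auxiliary random sign. Independently, select one of three cases, with probabilities proportional to $1$, $1$ and $\theta$.

1. Player $i$ gets the report $S$. The state and the others' instructions are drawn from $q+\theta(\gamma w-c_1)d$.
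2. Player $j$ gets the report $T$. The state and the others' instructions are drawn from $q'-\theta c_2d'$.
3. Players $i$ and $j$ get the reports $S$ and $T$. The state is $\omega^*$ and the others are instructed to play $a^*_{-ij}$.

After any report, player $i$'s conjecture is within $C\theta$ of $q$, whatever player $j$ does with his reports. For small $\theta$, chosen independently of $S$ and $T$, only $a^+$ and $a^-$ can therefore be optimal. Likewise, only $b^+$ and $b^-$ can be optimal for $j$.

Suppose the two players choose $a^x$ and $b^y$, where the signs $x$ and $y$ depend, possibly at random, on their reports. Up to an additive constant and the factor $1/(2+\theta)$, the three cases contribute to the IB's payoff

$$\theta\,\mathbb E[x(\gamma w-c_1)]-\theta\,\mathbb E[c_2y]+\theta\,\mathbb E[c_1x+c_2y-\gamma xy]=\theta\gamma\,\mathbb E[xw-xy]. \tag{7}$$

By (P), player $i$ seeks to maximize (7) if $\lambda_e>0$ and to minimize it if $\lambda_e<0$. The same holds for $j$ and $\lambda_f$.

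Suppose that $\lambda_e$ and $\lambda_f$ have the same sign, and take $S$ and $T$ constant. The two players then both maximize, or both minimize, $-\mathbb E[xy]$. There is a pure equilibrium, in which $|\mathbb E[xy]|=1$, and a mixed one, in which $\mathbb E[xy]=0$. By Lemma 2, this contradicts determinacy. Thus (O) holds.

If $\lambda_e>0>\lambda_f$, optimal strategies in the forgery game form an equilibrium of the scenario. Lemma 2 now gives (5). The last assertion is evident from the construction. ■

# 7 Speed limit

The upper bound uses the boundedness of the discrete Hilbert transform. For $\kappa\ge2$, $1/\kappa+1/\kappa'=1$ and any finite real sequence $(b_j)$,

$$\Big\|\Big(\sum_{j\ne k}\frac{b_j}{k-j}\Big)_k\Big\|_{\kappa'}\le\pi\cot\Big(\frac\pi{2\kappa}\Big)\|b\|_{\kappa'}\le2\kappa\|b\|_{\kappa'}. \tag{8}$$

This is a theorem of M. Riesz, with the constant of Bañuelos and Kwaśnicki (2019). The present section needs only the case $\kappa=2$, which is Hilbert's inequality.

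**Lemma 3** Let $n\ge2$ and $P,B,\epsilon\ge0$. Suppose that $p_k\le P$ for all $k\le n$, and that some matrix $M$ satisfies

$$p_k\le M_{kj}-M_{jk}+\epsilon\quad(1\le j<k\le n),\qquad\sum_{k\ne j}\frac{M_{kj}}{k-j}\le Bn.$$

Then $p_1+\cdots+p_n\le(B+P)\,n/\ln n+\epsilon n$.

*Proof.* Put $h_k=\sum_{1\le j<k}1/j$. Dividing the inequalities for $j<k$ by $k-j$ and adding them gives $\sum_kh_k(p_k-\epsilon)\le Bn$. Since $\sum_k(h_n-h_k)=n-1$, it follows that $h_n\sum_k(p_k-\epsilon)\le(B+P)n$. Finally, $h_n\ge\ln n$. ■

In a zero-sum game, $M_{kj}$ can be taken to be the payoff when the IB's strategy from round $k$ meets his rival's from round $j$. In a general game the players do not fall into two camps, as one player may have edges of both signs. The actions themselves must be split into two parts.

## 7.1 Splitting the actions

Assume (P) and (O). Call an edge *friendly* if $\lambda_e>0$ and *hostile* otherwise. Let $F_i$ and $H_i$ be the spans of player $i$'s friendly and hostile edges. By (O), for $i\ne j$,

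$$\text{no vector in }F_i\text{ interacts with one in }F_j,\text{ and none in }H_i\text{ with one in }H_j. \tag{9}$$

A vector $\xi\in F_i\cap H_i$ thus interacts with no edge of another player. By the spanning property of edges, $u(\omega,\xi,a_{-i})$ does not depend on $a_{-i}$, and so

$$|u(r,\xi)-u(r',\xi)|\le C\,\|\xi\|\,\|\bar r-\bar r'\|,\qquad\xi\in F_i\cap H_i. \tag{10}$$

Fix a player $i$ with at least two actions. A finite set of positive conjectures is in *general position* if:

- no two actions tie at any of its points;
- no segment between two of its points contains a three-way tie; and
- any three of its points span a triangle in which each triple of actions ties at most once.

An arbitrarily small perturbation puts any finite set of positive conjectures in general position.

For $r$ and $r'$ in such a set, follow the best response along the segment from $r$ to $r'$. Let $x(r,r')\in F_i$ be the sum of the friendly edges by which it changes, and $y(r,r')\in H_i$ the sum of the hostile ones. Each sum has fewer than $|A_i|$ terms and changes sign when $r$ and $r'$ are exchanged. Their total is the best response to $r'$ minus the best response to $r$.

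The next lemma says that the friendly part of a best response is nearly the best one for the IB, and the hostile part nearly the worst. The error depends only on beliefs about the state.

**Lemma 4** Let $r^0,r,r'$ belong to a set in general position, and let $\delta=\|\bar r-\bar r^0\|+\|\bar r'-\bar r^0\|$. Then

$$u\big(r',x(r^0,r')-x(r^0,r)\big)\ge-C\delta,\qquad u\big(r',y(r^0,r')-y(r^0,r)\big)\le C\delta.$$

*Proof.* If the best response changes by $e$ on the way from $r$ to $r'$, then $g_i(\cdot,e)$ passes from negative to positive along the segment, so $g_i(r',e)>0$. By (P),

$$u(r',x(r,r'))\ge0\ge u(r',y(r,r')).$$

Let $\xi=x(r^0,r)+x(r,r')+x(r',r^0)$ be the sum of the friendly edges around the triangle. The sum of the hostile ones is $-\xi$. Hence

$$x(r^0,r')-x(r^0,r)=x(r,r')-\xi,\qquad y(r^0,r')-y(r^0,r)=y(r,r')+\xi,$$

and it suffices to show that $|u(r',\xi)|\le C\delta$. If two of the three points coincide, then $\xi=0$.

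Otherwise, the best-response regions divide the triangle into convex polygons. They are separated by line segments on which exactly two actions are best responses. Each such segment ends either on the boundary of the triangle or at a *junction*, an interior point with at least three best responses. There are at most $\binom{|A_i|}3$ junctions.

For a junction $z$, let $\xi_z$ be the sum of the friendly edges along a small circle around $z$, oriented like the boundary. Then

$$\xi=\sum_z\xi_z.$$

Indeed, a separating segment with exactly one end on the boundary contributes equally to the two sides. Any other separating segment is crossed twice, in opposite directions, in computing one side, and not at all in computing the other.

The friendly and hostile edges around $z$ add up to zero, so $\xi_z\in F_i\cap H_i$. There are at most $|A_i|$ of these edges, and each joins two best responses to $z$. By (P), $u(z,\xi_z)=0$. Therefore, by (10), $|u(r',\xi_z)|\le C\|\bar r'-\bar z\|\le C\delta$. Summing over the junctions completes the proof. ■

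## 7.2 The bound

**Proposition 3** In an elementary game that satisfies (P) and (O), $R_n\le Cn/\ln n$ for all $n\ge2$.

*Proof.* Fix a campaign and a window of $\ell\ge2$ consecutive rounds in it. Renumber these rounds $1,\ldots,\ell$ and their stages $1,\ldots,2\ell$.

Realize the equilibrium action profile $a^t$ of each stage by means of independent private randomizations. Let $r_i^t$ be the conditional distribution of $(\omega,a_{-i}^t)$ given $S_i^t$. Its marginal is the posterior $\mu_i^t$, which is a martingale in $t$. The action $a_i^t$ is a best response to $r_i^t$.

The pairs $(r_i^t,a_i^t)$ take finitely many values $(r,a)$. Given $\eta>0$, assign to each value a positive conjecture within $\eta$ of $r$ to which $a$ is the unique best response. This can be done by mixing $r$ with a positive conjecture having that property. Perturb the assigned conjectures into general position, and let $\tilde r_i^t$ be the one assigned to $(r_i^t,a_i^t)$. Define

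$$x_i^t=x(\tilde r_i^1,\tilde r_i^t),\qquad y_i^t=y(\tilde r_i^1,\tilde r_i^t).$$

For a player with one action, set both to zero. These vectors are bounded by $C$, and $a^t=a^1+x^t+y^t$.

For $x\in\prod_iF_i$ and $y\in\prod_iH_i$, define the random function

$$U(x,y)=u(\omega,a^1+x+y).$$

Expand it multilinearly. By (9), every term containing two of the $x_i$, or two of the $y_i$, vanishes. Thus $U$ is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$. Also, $\mathbb E[U(x^t,y^t)]=V^t$.

Let $s\le t$. Expanding around $a^t$ and using (9) gives

$$U(x^t,y^t)-U(x^s,y^t)=\sum_iu(\omega,x_i^t-x_i^s,a_{-i}^t).$$

The vector $x_i^t-x_i^s$ is determined by $S_i^t$ and player $i$'s own randomizations. Given these, $(\omega,a_{-i}^t)$ has the distribution $r_i^t$. The expectation of the $i$th term is therefore $\mathbb E[u(r_i^t,x_i^t-x_i^s)]$.

Now replace $r_i^t$ by $\tilde r_i^t$ and apply Lemma 4. By Jensen's inequality, $\mathbb E\|\mu_i^t-\mu_i^1\|$ is nondecreasing in $t$. The same argument applies to $y$, and so for $s\le t$

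$$\mathbb E[U(x^s,y^t)]\le V^t+\epsilon,\qquad\mathbb E[U(x^t,y^s)]\ge V^t-\epsilon, \tag{11}$$

where $\epsilon=C\eta+C\sum_i\mathbb E\|\mu_i^{2\ell}-\mu_i^1\|$.

Put $M_{kj}=\mathbb E[U(x^{2k},y^{2j-1})]$. For $j<k$, (11) gives $M_{kj}\ge V^{2k}-\epsilon$ and $M_{jk}\le V^{2k-1}+\epsilon$, so that

$$p_k\le M_{kj}-M_{jk}+2\epsilon.$$

In every realization, $U(x^{2k},y^{2j-1})$ is a sum of at most $C$ products of a number depending on $k$ and a number depending on $j$, each bounded by $C$. By (8) and the Cauchy–Schwarz inequality, $\sum_{k\ne j}M_{kj}/(k-j)\le C\ell$. Apply Lemma 3 and let $\eta\to0$. The revenue in the window is at most

$$\frac{C\ell}{\ln\ell}+C\ell\sum_i\mathbb E\|\mu_i^{2\ell}-\mu_i^1\|. \tag{12}$$

Finally, let $\ell=\lceil\sqrt n\,\rceil$ and divide the first $\ell^2$ rounds into $\ell$ windows. The changes in a player's posterior over different windows are orthogonal, so their expected squared norms add up to at most $1$. Their expected norms then add up to at most $\sqrt\ell$. Summing (12) gives

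$$R_n\le R_{\ell^2}\le\frac{C\ell^2}{\ln\ell}+C\ell^{3/2}\le\frac{Cn}{\ln n}.$$

■

# 8 How fast is the pump?

**Theorem 1** For every finite game and every prior with full support, the maximal revenue behaves as follows.

*a.* If the game is determinate and separable, then $R_n$ is bounded.

*b.* If it is determinate and not separable, then there are $c,C>0$ such that

$$c\,\frac n{\ln n}\le R_n\le C\,\frac n{\ln n},\qquad n\ge2.$$

Moreover, a single campaign has $p_k\ge c/\ln(k+1)$ for all $k$. After its first stage, it sends at most one bit per stage.

*c.* If it is not determinate, then there are $c,C>0$ such that $cn\le R_n\le Cn$ for all $n$.

*Proof.* Part *c* is immediate. Prices are bounded, and the IS can alternate between two equilibria of one information structure that give the IB different payoffs.

Suppose the game is determinate. By Lemma 1 it may be assumed elementary, and by Proposition 2 it satisfies (P) and (O). There are two cases.

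*Some two edges interact.* Write $\varnothing$ for a constant signal. In the forgery game,

$$W(w,\varnothing)+W(\varnothing,w)=1\ne0=W(w,w)+W(\varnothing,\varnothing).$$

By (5) and the last assertion of Proposition 2, this is incompatible with (1). The game is therefore not separable. Substituting the signals of Proposition 1 into (5) gives a campaign with $p_k\ge\beta/(10\ln(k+1))$, in which each stage after the first adds one bit to one report. Proposition 3 gives the upper bound. Thus all the assertions in *b* hold.

*No two edges interact.* By the spanning property, all mixed differences of $u$ in two players' actions vanish. Hence $u(\omega,a)=\sum_iu_i(\omega,a_i)$ for some functions $u_i$. For a normalized conjecture $r$ of player $i$, let

$$\Phi_i(r)=\sum_\omega\bar r(\omega)\,u_i(\omega,a),$$

where $a$ is a best response to $r$. By (6), the choice of $a$ does not matter. So $\Phi_i$ is linear on each of finitely many closed polytopes covering its domain, and is therefore continuous.

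On the convex set of conjectures with a given marginal, $\Phi_i$ takes finitely many values, so it is constant there. Thus $\Phi_i(r)=\phi_i(\bar r)$, where $\phi_i$ is continuous and piecewise linear. As equilibrium actions are best responses, (1) holds, and the game is separable.

A continuous piecewise linear function on a simplex is a difference of two continuous convex functions, $\phi_i=\phi_i^+-\phi_i^-$. In any campaign, $\mathbb E[\phi_i^+(\mu_i^t)]$ and $\mathbb E[\phi_i^-(\mu_i^t)]$ are nondecreasing in $t$. Consequently, $R_n\le\sum_i(\max\phi_i^+-\min\phi_i^+)$. ■

For an elementary game, the class can be read off the payoffs.

**Theorem 2** An elementary game is determinate if and only if it satisfies (P) and (O). In that case, it is separable if and only if no two edges of different players interact.

*Proof.* The conditions are necessary by Proposition 2. If they hold, then $R_n/n\to0$ by Proposition 3, which does not assume determinacy. By Theorem 1*c*, the game is determinate. The second assertion was established in the proof of Theorem 1. ■

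## 8.1 Zero-sum games

In a two-player zero-sum game, the value $V(S,T)$ does not fall when the IB's signal $S$ is refined and does not rise when the rival's signal $T$ is refined. The following result extends Milchtaich's finding for decision problems, which correspond to a rival with a single action.

**Corollary** In a finite two-player zero-sum game with a full-support prior, either $R_n$ is of order $n/\ln n$, or for every $n$ it equals the revenue from selling the state privately to the IB, once and with no free information.

*Proof.* By Theorem 1, it suffices to consider a separable game. Then $V(S,T)=V(S,\varnothing)+V(\varnothing,T)-V(\varnothing,\varnothing)$. By monotonicity, $p_k\le V(S^{2k},\varnothing)-V(S^{2k-1},\varnothing)$, and the sum of these bounds is at most $V((S^{2n},\omega),\varnothing)-V(\varnothing,\varnothing)$. By (1), the latter equals $V(\omega,\varnothing)-V(\varnothing,\varnothing)$. ■

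For zero-sum games, the constant in the upper bound can be made independent of the number of states.

**Theorem 3** Consider a finite two-player zero-sum game with payoffs in $[-1,1]$, in which one of the players has $m$ actions. Then

$$R_n\le(13+6\ln m)\,\frac n{\ln n},\qquad n\ge2.$$

The factor in parentheses cannot be replaced by a function of $m$ that is $o(\ln m)$.

*Proof.* Let $x_k$ be the IB's random mixed action under an optimal strategy for $I^{2k}$, and $y_j$ the rival's under an optimal strategy for $I^{2j-1}$. Put $M_{kj}=\mathbb E[u(\omega,x_k,y_j)]$. Earlier strategies remain available, so for $j<k$ we have $M_{kj}\ge V^{2k}$ and $M_{jk}\le V^{2k-1}$.

Suppose that the rival has $m$ actions; the estimate for the other case is symmetric. Let $\kappa=2+\ln m$. In every realization, (8) and two applications of Hölder's inequality give

$$\begin{aligned}\sum_{k\ne j}\frac{u(\omega,x_k,y_j)}{k-j}&\le\sum_{b\in A_2}\sum_{k=1}^n\Big|\sum_{j\ne k}\frac{y_j(b)}{k-j}\Big|\\&\le2\kappa\,n^{1/\kappa}\sum_{b\in A_2}\Big(\sum_jy_j(b)\Big)^{1/\kappa'}\le2\kappa\,m^{1/\kappa}n.\end{aligned}$$

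As $m^{1/\kappa}\le\exp(1)$, Lemma 3 applies with $B=11+6\ln m$, $P=2$ and $\epsilon=0$.

For the last assertion, let $\omega$ be uniform on $\{1,-1\}^n$. The IB chooses an index $k$ and a sign $x$, so he has $m=2n$ actions. The rival chooses $y\in\{1,-1\}^n$, and the payoff is $x(\omega_k-y_k)/2$. When both players know $\omega_1,\ldots,\omega_{k-1}$, the value is $0$. Privately learning $\omega_k$ raises it to at least $1/2$. The IS can sell each coordinate to the IB and then give it to the rival, so $R_n\ge n/2$. ■

These results can be restated without reference to a seller. As the players in such a game accumulate information, the value can rise by $\epsilon$ on at most $\exp((13+6\ln m)/\epsilon)$ disjoint occasions. In every nonseparable game, it can be made to do so on at least $\exp(c/\epsilon)-2$ occasions, for some $c>0$.

# 9 Variations

## 9.1 Public or independent signals

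In zero-sum games, the rate $n/\ln n$ requires signals that are both private and correlated given the state.

**Proposition 4** In a finite two-player zero-sum game with payoffs in $[-1,1]$, a campaign earns at most $\sqrt{n|\Omega|}$ in $n$ rounds if its signals are public, or if the two players' signal sequences are independent given the state.

*Proof.* With public signals, $V^t=\mathbb E[\psi(\mu_1^t)]$, where $\psi(\mu)$ is the value of the game averaged according to $\mu$.

With conditionally independent signals, let $y(\omega)$ be the rival's expected action in state $\omega$ under an optimal strategy for $I^{2k-1}$. Put $\psi(\mu)=\max_a\sum_\omega\mu(\omega)u(\omega,a,y(\omega))$. Then $V^{2k-1}=\mathbb E[\psi(\mu_1^{2k-1})]$ and $V^{2k}\le\mathbb E[\psi(\mu_1^{2k})]$.

In both cases $\psi$ is $1$-Lipschitz in the $\ell_1$ norm, so $p_k\le\sqrt{|\Omega|}\;\mathbb E\|\mu_1^{2k}-\mu_1^{2k-1}\|$. By the orthogonality of martingale increments, these expected norms add up to at most $\sqrt n$. ■

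## 9.2 Other terms of trade

The IS's power to choose equilibria plays no role in parts *a* and *b* of Theorem 1. Part *c* does depend on it. Linear growth can also occur under a fixed selection rule, as in the example of the judge, but the theorem does not classify nondeterminate games under such rules.

The other important assumption is that prices are ex ante. A buyer who has already read his private signals has a private willingness to pay, and his decision to buy may inform the other players. That problem is not treated here.
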